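\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{corollary}{\textit{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Age-Optimal Contention Window Control for Heavily Loaded Uplink OFDMA Random Access with Many Resource Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink OFDMA-based random access (UORA) of IEEE 802.11ax, a station draws a counter uniformly from a contention window, counts it down, and transmits on a random resource unit. Earlier work tuned the two parameters of the standard window rule to reduce the age of information (AoI). This paper determines the limit of window control when every window may depend on the entire past of the network. We consider $N$ stations, $L$ resource units, a collision channel, and Bernoulli arrivals of rate $\lambda$ per station, in the heavy-load regime $\lambda N/L\to\infty$. If $L\to\infty$, the minimum long-term average AoI over all window rules is $(c_*+o(1))N/L$, where $c_*\approx1.536$ is given by one scalar equation. The same limit holds for arbitrary $L$ among rules whose smallest window tends to infinity. The lower bound covers centralized and learning-based rules and uses no decoupling approximation. It is approached by a distributed, periodically re-initialized rule that shrinks the window after collisions, setting it to about $4/3$ of the time left until a target age. The limit is $35\%$ below the value $2.360N/L$ of the best fixed window. It is also strictly above the value $1.417N/L$ of threshold ALOHA, which window control therefore cannot match in these regimes.
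\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{iFi} 6 divides its channel into resource units (RUs) by orthogonal frequency division multiple access (OFDMA). Under uplink OFDMA-based random access (UORA), the access point (AP) opens some RUs to contention. Each station (STA) with data waits for a backoff counter drawn uniformly from its contention window. The size of this window is the quantity that a protocol designer controls. In monitoring applications, the natural objective of that control is the age of information (AoI), which measures how old the newest update held by the AP is \cite{kaul}.

Liu, Wang, and Chen \cite{liu} initiated the study of AoI in UORA networks. Using a decoupling approximation, they evaluated the long-term average AoI (AAoI) of the standard rule, which doubles the window after each collision up to a cap. They argued that doubling does not help freshness, recommended a fixed window, and showed how to tune it. With $N$ STAs and $L$ RUs, their formula for the best fixed window under generate-at-will updates approaches $2.360N/L$ as $N/L$ grows.

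The standard rules form a small part of the design space. A window could depend on the age of the STA, on congestion measured by the AP, or on the output of a learning algorithm. This raises the question behind the optimization in \cite{liu}: \emph{how fresh can UORA be made by any choice of contention windows?} Decoupling cannot answer it. That approximation assumes a constant collision probability, whereas an adaptive rule can synchronize the STAs, alternate crowded and quiet periods, and time its windows to exploit them.

We answer the question in the heavy-load regime $\lambda N/L\to\infty$, where $\lambda$ is the arrival rate per STA, provided that either $L$ or the smallest window tends to infinity. The regime includes every fixed $\lambda\in(0,1]$ with $N/L\to\infty$. There are two contributions.

Firstly, we prove that every window rule has AAoI at least $(c_*-o(1))N/L$ under these conditions, where $c_*\approx1.536$. The rule may know all past arrivals, transmissions, and collisions, including the identities of the colliding STAs. The proof gives each STA advance knowledge of the future success probabilities. We solve the resulting control problem by a scalar differential equation. We then show that any fluctuation of the load loses more in throughput than it gains in regularity of deliveries. A concentration argument, uniform over all load sequences, transfers this inequality to the actual network.

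Secondly, we construct a distributed rule that approaches $c_*N/L$ at heavy load for arbitrary $L$. Each STA aims at a target age of about $3.07N/L$ slots and uses a window spanning about $1.33$ times the time that remains. The window is thus largest after a success and \emph{shrinks} after collisions. The STAs need only $N$, $L$, the slot number, and their own acknowledgments. A periodic re-initialization makes the guarantee valid over an infinite horizon.

\section{Related Work}
For slotted random access on one channel with generate-at-will updates, optimally tuned ALOHA has AAoI asymptotic to $eN$ \cite{yates}. Threshold ALOHA attains $1.4169N$ \cite{yavascan}, and age-based thinning with collision feedback attains $eN/2$ \cite{chen}. Self-adaptive threshold ALOHA settles into a collision-free schedule \cite{topbas}. Without feedback, Zhu \emph{et al.} \cite{zhu} optimized a backoff-ALOHA protocol over the backoff distribution and obtained $2.156N$. All of these improvements on ALOHA let a node stay silent for a prescribed time. A UORA counter cannot guarantee silence, since its range starts at zero. Our results measure the cost of this restriction.

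The decoupling approximation goes back to Bianchi \cite{bianchi}. Rigorous mean-field limits for backoff were developed in \cite{bordenave}, and \cite{cho} gives backoff systems that are bistable or oscillate, so that decoupling fails in the long run. A recent mean-field approximation of AoI in age-threshold CSMA appears in \cite{kadota}. These works analyze given protocols. Our upper bound uses a finite-horizon mean-field argument of the usual kind, but our lower bound must hold for rules that have no such limit.

Adaptive contention control in WiFi has been studied through reinforcement learning, both for the legacy window \cite{wydmanski} and for UORA parameters \cite{kosek}. Fresh-CSMA \cite{tripathi} gives shorter backoff timers to older sources, and relies on carrier sensing to let the shortest timer win. Aiming at a target age is familiar from optimal sampling \cite{sun}, and revealing the future to a controller is a standard way to bound its performance \cite{brown}. The closest work to ours is \cite{liu}, whose model we adopt. To our knowledge, no earlier work gives a tight AoI bound over adaptive window rules.

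\section{System Model and Preliminaries}

\subsection{UORA with a General Window Rule}
There are $N$ STAs, and each slot $t=1,2,\ldots$ offers $L$ RUs. We call a pair of a slot and an RU a \emph{cell}. \emph{Time} $t$ means the boundary between slots $t$ and $t+1$. At the start of each slot, each STA receives a new update with probability $\lambda$, independently of everything else. It stores only its newest update. All STAs hold a fresh update in slot 1.

An STA that holds an update at the start of slot $t+1$ and has no pending counter makes a \emph{draw} at time $t$. It selects an integer window $W\ge1$ (the standard's $OCW+1$) and a counter $OBO$ uniform on $\{0,\ldots,W-1\}$. The counter falls by $L$ per slot, so the STA makes an \emph{attempt} in slot $t+U$, where
\begin{equation}
U=\max\{1,\lceil OBO/L\rceil\}.
\end{equation}
The attempt uses a uniformly random RU and succeeds if it is alone in its cell. A success empties the buffer. A failure is followed at once by a new draw.

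The probability mass function of $U$ is nonincreasing. If $\alpha=\lfloor(W-1)/L\rfloor\ge1$, then $U\le\alpha+1$ and
\begin{equation}\label{eq:U}
\Pr\{U=1\}=\frac{L+1}{W},\qquad \Pr\{U=u\}=\frac LW\quad(2\le u\le\alpha),\qquad \Pr\{U=\alpha+1\}<\frac LW .
\end{equation}

The \emph{history} consists of all arrivals, windows, attempts, and outcomes so far, with their STAs and cells, together with any private or shared auxiliary randomness. It omits only the values of pending counters. A \emph{window rule} selects each $W$ as an arbitrary function of the history. Binary exponential backoff and the fixed window are special cases, and we do not impose the standard's range on $W$. A rule controls nothing else. In particular, it cannot postpone a draw, alter a running counter, or skip an attempt.

The history depends on a pending counter only through the fact that it has not expired. Hence, given the history, the pending counters are independent, and each has its original law conditioned on not having expired.

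\subsection{AoI Metric}
Let $\delta_i(t)$ be the age in slot $t$ of the newest update that has arrived at STA $i$. The AoI starts at $\Delta_i(1)=1$. It satisfies $\Delta_i(t+1)=\delta_i(t)+1$ if STA $i$ succeeds in slot $t$, and $\Delta_i(t+1)=\Delta_i(t)+1$ otherwise. Since a general rule need not have a steady state, we define
\begin{equation}
\Delta^{(T)}=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\E[\Delta_i(t)],\qquad
\underline\Delta=\liminf_{T\to\infty}\Delta^{(T)},\qquad
\overline\Delta=\limsup_{T\to\infty}\Delta^{(T)} .
\end{equation}
Our lower bounds concern $\underline\Delta$ and our upper bounds concern $\overline\Delta$. The limit in $T$ is always taken before the network grows.

A \emph{cycle} of an STA runs from time 0 or from a success to its next success. A cycle of $K$ slots contributes at least $K^2/2$ to the sum of the AoI. For any target $D>0$,
\begin{equation}\label{eq:square}
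\frac{K^2}{2}\ \ge\ DK-\frac{D^2}{2}\Bigl[1-\phi\Bigl(1-\frac KD\Bigr)\Bigr],\qquad \phi(x)\triangleq\min\{x^2,1\}.
\end{equation}
The cycle lengths add up to the elapsed time. A lower bound on the AAoI therefore follows from an upper bound on the rate at which the network collects the \emph{reward} $1-\phi(1-K/D)$. This rate is large when deliveries are both frequent and close to the target.

\section{Analytical Framework}
This section studies the reward when the success probabilities form a known deterministic sequence. Section~\ref{sec:opt} applies the results to the actual network.

Let $\kappa$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:kappa}
\ln\frac{1-\kappa}{2\kappa^2}=1+\frac{2\kappa^2}{(1-\kappa)(2+3\kappa)} .
\end{equation}
The left side decreases from $+\infty$ and the right side increases. At $1/3$ they equal $\ln3$ and $10/9$, and $\ln 3<10/9$. So the solution exists, is unique, and satisfies $\kappa<1/3$. Define
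\begin{equation}\label{eq:const}
q_*=\frac{2\kappa^2}{1-\kappa},\qquad G=\ln\frac1{q_*},\qquad M=Gq_*(1-\kappa^2),\qquad c_*=\frac1{2M}.
\end{equation}
Then $1<G<10/9$. Numerically, $\kappa\approx0.3318$, $q_*\approx0.330$, $G\approx1.110$, and $c_*\approx1.536$.

\subsection{One STA in a Known Environment}
Fix an integer $D\ge1$ and numbers $q_1,q_2,\ldots\in[0,1]$, where $q_t$ stands for the success probability in slot $t$. In a cycle that starts at time $s$, we represent time $t$ by the coordinate
\begin{equation}\label{eq:x}
x=1-(t-s)/D ,
\end{equation}
which is the scaled time left until the target. For $x<1$, put $q^s(x)=q_{s+\lceil D(1-x)\rceil}$. Define $F_s=\phi$ on $(-\infty,0]$, and on $[0,1]$ let $F_s$ solve
\begin{equation}\label{eq:ode}
F_s'(x)=q^s(x)\bigl(x-\sqrt{F_s(x)}\bigr),\qquad F_s(0)=0 .
\end{equation}
The right side is piecewise continuous in $x$, and continuous and nonincreasing in $F_s$. Hence there is a unique solution, and it satisfies
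\begin{equation}\label{eq:Fbounds}
0\le F_s(x)\le x^2/2,\qquad 0\le F_s'(x)\le q^s(x)\,x\qquad(0\le x\le1).
\end{equation}
Set
\begin{equation}
A_s(x)=q^s(x)\phi(x)+\bigl(1-q^s(x)\bigr)F_s(x),\qquad v_s=F_s(1).
\end{equation}
Here $F_s(x)$ plays the role of the least expected penalty $\phi$ for an STA that draws at $x$, and $A_s(x)$ is the same quantity just before an attempt at $x$. The next theorem is the corresponding Bellman inequality.

\begin{theorem}\label{T1}
For all $y<x\le1$,
\begin{equation}\label{eq:bellman}
\frac1{x-y}\int_y^xA_s(u)\,du\ \ge\ F_s(x),
\end{equation}
with equality when $x>0$ and $y=-\sqrt{F_s(x)}$. Moreover, for every integer $t\ge s$ with coordinate $x$, and every window $W$,
\begin{equation}\label{eq:bellmand}
\E\Bigl[A_s\Bigl(x-\frac UD\Bigr)+\frac{3q_{t+U}}{D}\Bigr]\ \ge\ F_s(x).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

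If $q_t\equiv q_*$, then $F_s(x)=\kappa^2x^2$ on $[0,1]$. The best window then has length $(1+\kappa)x$, a fixed multiple of the time left until the target.

\subsection{The Effect of Load Fluctuations}
A Poisson load with success probability $q$ yields $\theta(q)\triangleq q\ln(1/q)$ deliveries per cell, with $\theta(0)=0$. Cycles therefore start in slot $s$ at rate about $\theta(q_s)$ per RU, and each can expect a reward of at most about $1-v_s$. The constant sequence $q_*$ gives the reward rate $M$. No other sequence does better.

\begin{theorem}\label{T2}
Let $q_1,\ldots,q_T\in[0,1]$ be arbitrary, and put $q_t=q_*$ for $t>T$. Then
\begin{equation}\label{eq:fluct}
\sum_{s=1}^T\theta(q_s)(1-v_s)\ \le\ MT+D-\frac1{10}\sum_{s=1}^T(q_s-q_*)^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

The theorem allows fluctuations of any amplitude and on any time scale, including slots that are deliberately jammed.

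\section{AAoI Optimization}\label{sec:opt}

\subsection{Theoretical Analysis}
In the actual network the load is random and depends on the counters of the very STA under study, so we cannot condition on it. Instead, we apply Theorems~\ref{T1} and~\ref{T2} to all possible load sequences at once. A slot has only $O(L\ln L)$ relevant load values, while deviations of the reward are exponentially unlikely in $L$. A union bound is therefore affordable. For fixed $L$ and large windows, blocks of slots take the place of single slots.

\begin{theorem}\label{T3}
(a) There is an absolute constant $C_0$ such that, for all $N\ge1$, $L\ge2$, and $\lambda\in(0,1]$, every window rule satisfies
\begin{equation}
\underline\Delta\ \ge\ \Bigl[c_*-C_0\Bigl(\frac{\ln L}{\sqrt L}+\frac{L}{\lambda N}\Bigr)\Bigr]\frac NL .
\end{equation}
(b) Fix $L\ge1$, and let $\lambda N\to\infty$ and $W_{\min}\to\infty$ at any rates. Uniformly over window rules whose windows are all at least $W_{\min}$, we have $\underline\Delta\ge(c_*-o(1))N/L$.
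\end{theorem}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

The proof of (a) uses only that the mass function of $U$ is nonincreasing. It thus also covers geometric backoff, with an attempt probability chosen anew at each draw.

\subsection{Optimization Algorithm Design}
Write $n=N/L$, and measure ages in units of $n$ slots. Theorem~\ref{T1} suggests the window function
\begin{equation}\label{eq:w}
w(a)=\max\{(1+\kappa)(d-a),\ \varepsilon d\},\qquad w_0\triangleq w(0),
\end{equation}
where $a$ is the age and $d$ is the target. The parameter $\varepsilon\in(0,1)$ keeps the windows of overdue STAs positive.

To specify $d$, consider a \emph{reference process} for one STA in continuous time. A cycle starts at age $a_0=0$. Its attempts occur at ages $a_1<a_2<\cdots$, where $a_j-a_{j-1}$ is uniform on $[0,w(a_{j-1})]$. Each attempt succeeds independently with probability $q_*$, and the first success ends the cycle. The cycle length $K$ scales linearly with $d$. We choose $d$ so that $\E[K]=1/(Gq_*)$, which makes the attempt rate equal to $G$, and we put $c_\varepsilon=\E[K^2]/(2\E[K])$.

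Small windows at overdue STAs could sustain congestion once it arises. We remove this risk by periodically returning the STAs to the stationary reference process. In that process, let $\Gamma$ be the length of the gap between attempts that covers time 0, and let $a^\circ$ be the age at the attempt that ends this gap. Their law is given by
\begin{equation}\label{eq:palm}
\E[f(\Gamma,a^\circ)]=\frac1{\E[K]}\,\E\Bigl[\sum_j(a_j-a_{j-1})\,f(a_j-a_{j-1},a_j)\Bigr],
\end{equation}
where the sum is over one cycle. Given $(\Gamma,a^\circ)$, the first attempt after time 0 is uniform on $(0,\Gamma)$. An STA can reproduce this law with uniform counters alone. Before a common instant $t_0$, it keeps drawing from windows that all end at about $t_0+\Gamma n$, until a draw lands after $t_0$. This gives Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Target-age window rule, run by each STA}\label{alg}
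Divide time into epochs, each consisting of a preparation phase of $\lceil2w_0n\rceil$ slots and a main phase of $\lfloor Hn\rfloor$ slots. Let $t_0$ be the time at which the main phase of the current epoch starts\;
At the start of each epoch, sample $(\Gamma,a^\circ)$ independently from \eqref{eq:palm}, and set $r=\lceil\max\{\Gamma n,\sqrt n\}\rceil$\;
For a draw at a time $t<t_0$ of the epoch, use $W=L(t_0+r-t)+1$\;
At the first attempt of the main phase, set the virtual age $a$ to $a^\circ$. From then on, increase $a$ by $1/n$ per slot, and reset it to 0 at every success\;
After a failure in the main phase, use $W=\lceil Nw(a)\rceil$. For any other draw in the main phase, use $W=\lceil Nw_0\rceil$\;
\end{algorithm}

\begin{theorem}\label{T4}
Fix $\varepsilon\in(0,1)$ and $H\ge\max\{2w_0,3c_\varepsilon\}$. Let $\lambda N/L\to\infty$, with $L$ arbitrary. Then Algorithm~\ref{alg} satisfies
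\begin{equation}
\limsup\ \frac LN\,\overline\Delta\ \le\ c_\varepsilon+\frac{(8c_\varepsilon+2w_0)(c_\varepsilon+2w_0)}{H},
\end{equation}
and all its windows are at least $\sqrt N$ once $N$ is large. As $\varepsilon\to0$, we have $c_\varepsilon\to c_*$ and $d\to2c_*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app4}.
\end{proof}

The two bounds match, which yields the main result.

\begin{corollary}\label{C1}
Let $\lambda N/L\to\infty$.

(a) If $L\to\infty$, the infimum of $\overline\Delta$ over all window rules is
\begin{equation}\label{eq:main}
(c_*+o(1))\,N/L .
\end{equation}

(b) For arbitrary $L$, \eqref{eq:main} is also the infimum over rules whose windows are all at least $W_{\min}$, whenever $W_{\min}\to\infty$ and $W_{\min}\le\sqrt N$.

(c) Suppose that $L\to\infty$ and that a sequence of rules attains \eqref{eq:main}. Then, for every $\gamma>0$, the long-run expected fraction of slots in which the number of attempts lies outside $[(G-\gamma)L,(G+\gamma)L]$ tends to zero.
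\end{corollary}
\begin{proof}
For the upper bounds in (a) and (b), let $H\to\infty$ and then $\varepsilon\to0$ in Theorem~\ref{T4}. For the lower bounds, pass to a subsequence on which $L$ is constant or tends to infinity, and apply Theorem~\ref{T3}. Part (c) is proved in Step 5 of Appendix~\ref{app3}.
\end{proof}

\section{Numerical Comparison}
We compare limiting constants, all obtained from formulas rather than simulation. For $\lambda=1$ and a fixed window $W\sim2N/g$, the expression in \cite[Theorem 4]{liu} is asymptotic to $(N/L)(e^g-1/3)/g$ as $N/L\to\infty$. Its minimum is $2.360N/L$, reached at the load $g\approx0.859$ attempts per RU. Table~\ref{tab} places this value beside ours. Single-channel protocols are applied there by giving each RU its own group of $N/L$ STAs.

\begin{table}[t]
\centering
\caption{Limiting AAoI divided by $N/L$, for generate-at-will updates}\label{tab}
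\begin{tabular}{lc}
\hline
Scheme & Constant\\ \hline
Slotted ALOHA \cite{yates} & 2.718\\
UORA with the best fixed window, from \cite{liu} & 2.360\\
Best backoff-ALOHA without feedback \cite{zhu} & 2.156\\
\textbf{UORA with the best window rule (conditions of Corollary~\ref{C1})} & \textbf{1.536}\\
Threshold ALOHA \cite{yavascan} & 1.417\\
Round robin & 0.500\\ \hline
\end{tabular}
\end{table}

Optimal window control lowers the AAoI by about $35\%$ relative to the best fixed window. It also moves the operating point. The best fixed window runs below the throughput-optimal load of one attempt per RU, whereas Corollary~\ref{C1}(c) forces a load of about $1.110$. On the other hand, under the conditions of Corollary~\ref{C1}, every window rule stays about $8\%$ or more above threshold ALOHA and more than a factor of three above round robin. Closing either gap requires a change to more than the window.

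\section{Conclusion}
We determined the minimum AAoI of heavily loaded UORA networks over all window rules when the number of RUs is large, and for any number of RUs when the windows are large. The minimum is asymptotic to $c_*N/L$ with $c_*\approx1.536$, and it is approached by windows proportional to the time left until a target age. The results are asymptotic, and the optimal rule uses windows of order $N$, beyond the range of the current standard. We have not proved that the re-initialization in Algorithm~\ref{alg} can be omitted. The minimum AAoI at bounded load $\lambda N/L$, and with few RUs and bounded windows, is not determined here.

\appendices

\section{Proof of Theorem \ref{T1}}\label{app1}
We drop the index $s$. By \eqref{eq:ode}, almost everywhere on $[0,1]$,
\[
A=F+q\,(x^2-F)=F+(x+\sqrt F)F'=\bigl(xF+\tfrac23F^{3/2}\bigr)' .
\]
Let $J=\int_y^xA(u)\,du-(x-y)F(x)$. If $0\le y<x$, then
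\[
J=y\bigl(F(x)-F(y)\bigr)+\tfrac23\bigl(F(x)^{3/2}-F(y)^{3/2}\bigr)\ge0 ,
\]
because $F$ is nondecreasing on $[0,1]$. If $y\le0\le x$, then
\[
J=\tfrac23F(x)^{3/2}+\int_0^{-y}\bigl(\phi(u)-F(x)\bigr)\,du .
\]
The integrand is negative exactly for $u<\sqrt{F(x)}$. So $J$ is smallest at $y=-\sqrt{F(x)}$, where it is zero. If $x<0$, then $A=\phi\ge F(x)$ on $[y,x]$. This proves \eqref{eq:bellman}.

Now let $t'>t$ be an integer with coordinate $x'$. On $[x',x'+1/D)$, the function $q$ equals $q_{t'}$. If $x'\ge0$, then $A'\le3q_{t'}$ on this interval by \eqref{eq:Fbounds}. If $x'<0$, the interval lies in $(-\infty,0]$, where $A$ is nonincreasing. In both cases $A(x')+3q_{t'}/D$ is at least the average of $A$ over the interval. Hence \eqref{eq:bellman}, with $y=x-k/D$, gives \eqref{eq:bellmand} when $U$ is uniform on $\{1,\ldots,k\}$. Every nonincreasing mass function is a mixture of such uniform laws, which completes the proof.

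\section{Proof of Theorem \ref{T2}}\label{app2}
Put $\xi_t=q_t-q_*$, $z_s=v_s-\kappa^2$, and
\[
\beta=\frac{\kappa}{1-\kappa},\qquad k=\frac{1-\kappa}{2+\beta}=\frac{(1-\kappa)^2}{2-\kappa}.
\]
Then $q_*=2\kappa\beta$. Equation \eqref{eq:kappa} says that $(G-1)/G=2\kappa^2/[(1+\kappa)(2-\kappa)]$, which is equivalent to
\begin{equation}\label{eq:stat}
(G-1)(1-\kappa^2)=Gq_*k .
\end{equation}

We first bound $z_s$. For fixed $s$ and $0<x<1$, write
\[
\xi(x)=q^s(x)-q_*,\qquad u=\sqrt{F_s}-\kappa x,\qquad \Phi=F_s-\kappa^2x^2=2\kappa xu+u^2 .
\]
Since $2\kappa^2=q_*(1-\kappa)$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:Phi}
\Phi'=\xi\,(x-\sqrt{F_s})-q_*u .
\end{equation}
The functions $u$ and $\Phi$ have the same sign, and $0\le x-\sqrt{F_s}\le x$. Thus $|\Phi|'\le x|\xi|$ almost everywhere, and
\begin{equation}\label{eq:z1}
|z_s|\le\int_0^1x\,|\xi(x)|\,dx .
\end{equation}
Adding $\beta\Phi/x=q_*u+\beta u^2/x$ to \eqref{eq:Phi} and completing the square gives
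\[
\Phi'+\frac{\beta\Phi}x=(1-\kappa)x\xi-\xi u+\frac{\beta u^2}{x}\ \ge\ (1-\kappa)x\xi-\frac{x\xi^2}{4\beta}.
\]
Multiplying by $x^\beta$ and integrating, we obtain
\begin{equation}\label{eq:z2}
z_s\ge\int_0^1x^{1+\beta}\Bigl[(1-\kappa)\xi(x)-\frac{\xi(x)^2}{4\beta}\Bigr]dx .
\end{equation}

In the sums below, $s$ runs from 1 to $T$. Let $S=\sum\xi_s^2$. For each $x$, we have $\xi(x)=\xi_{s+j}$ with a shift $1\le j\le D$ that does not depend on $s$. Also $\sum\xi_{s+j}\ge\sum\xi_s-D$ and $\sum\xi_{s+j}^2\le S$. Therefore \eqref{eq:z1}, the Cauchy--Schwarz inequality, and \eqref{eq:z2} give
\begin{equation}\label{eq:zsum}
\sum|\xi_sz_s|\le\frac S2,\qquad \sum(k\xi_s-z_s)\le D+\frac{S}{4\beta(2+\beta)} .
\end{equation}

Since $\theta''\le-1$ on $(0,1]$, we have $\theta(q_s)\le Gq_*+(G-1)\xi_s-\xi_s^2/2$. Multiply this by $1-v_s=1-\kappa^2-z_s\ge1/2$ and use \eqref{eq:stat}:
\[
\theta(q_s)(1-v_s)\le M+Gq_*(k\xi_s-z_s)+(G-1)|\xi_sz_s|-\xi_s^2/4 .
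\]
Now sum over $s$ and apply \eqref{eq:zsum}. The constant terms are at most $MT+D$. The coefficient of $S$ is
\[
\frac{G\kappa}{2(2+\beta)}+\frac{G-1}{2}-\frac14\ \le\ \frac5{54}+\frac1{18}-\frac14\ <\ -\frac1{10},
\]
where we used $\kappa<1/3$ and $G<10/9$. This proves \eqref{eq:fluct}.

\section{Proof of Theorem \ref{T3}}\label{app3}
We may assume $N\ge L$ and, in part (a), $L\ge16$. The other cases are trivial when $C_0$ is large. Let $n=N/L$ and $D=\lceil n/M\rceil\ge3$. Terms written $O_T(1)$ are bounded as $T\to\infty$ with all other parameters fixed.

Let $Z$ be the total reward $\sum[1-\phi(1-K/D)]$ of the cycles completed by time $T$. Apply \eqref{eq:square} to these cycles and to the at most $N$ cycles cut off at time $T$. All these lengths sum to $NT$, so
\begin{equation}\label{eq:AoIZ}
\frac{\Delta^{(T)}}n\ \ge\ \frac Dn-\frac12\Bigl(\frac Dn\Bigr)^2\,\frac{\E[Z]+N}{LT}.
\end{equation}

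We use two standard facts. If $\E[e^{\Xi_m}]\le1$ for each $m$ in a finite set $\mathcal P$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\bigl[\max_m\Xi_m\bigr]\le\ln|\mathcal P| .
\end{equation}
If $Y$ is a function of $j$ independent variables and changes by at most $c$ when one of them changes, then $\E[e^{\eta(Y-\E Y)}]\le e^{\eta^2jc^2/8}$ \cite{mcdiarmid}.

\emph{Step 1: Blocks and profiles.} Fix positive integers $B$ and $C$ with $BL\ge16$, and put $\eta=(BL)^{-1/2}\le1/4$. It suffices to consider multiples $T$ of $B$. Divide the slots into blocks of $B$ slots.

If $B=1$, call every attempt \emph{regular}. If $B>1$, call an attempt in block $b$ regular when $b\subseteq[t+2,t+\alpha]$, where $t$ is the time of its draw and $\alpha$ is as in \eqref{eq:U}. Let $n_b$ be the number of regular attempts in $b$. Let $\mathcal G_b$ consist of the history at the start of $b$ and the list of pending counters that expire in $b$. These $\sigma$-fields increase with $b$. Given $\mathcal G_b$, the regular attempts occupy independent uniform cells of $b$, by \eqref{eq:U}.

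A block is \emph{good} if all its attempts are regular and $n_b\le CBL$. Otherwise it is \emph{bad}. Let $S_{\rm bad}$ be the number of successes in bad blocks.

A \emph{profile} is a vector $m\in\mathcal P=\{0,\ldots,CBL\}^{T/B}$. It defines a sequence by
\[
q_t=\one\{m_b\ge1\}\Bigl(1-\frac1{BL}\Bigr)^{m_b-1}\quad(t\in b),\qquad q_t=q_*\quad(t>T),
\]
and hence defines $F_s$, $A_s$, and $v_s$. The \emph{realized} profile $\hat m$ has $\hat m_b=n_b$ on good blocks and $\hat m_b=0$ on bad blocks. Denote its sequence by $\hat q_t$, and put $Q_T=T^{-1}\sum_{t\le T}\E[(\hat q_t-q_*)^2]$.

\emph{Step 2: A pathwise inequality.} Fix a profile. Consider a draw at time $t<T$ in a cycle that started at time $s$, and let $t'$ be the slot of the resulting attempt. Let $x$ and $x'$ be the coordinates \eqref{eq:x} of $t$ and $t'$, and let $I$ indicate that the attempt succeeds. Define
\[
X=A_s(x')+\frac{3q_{t'}}D-F_s(x)\in[-2,2],\qquad h=\phi(x')-F_s(x')\in[0,1].
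\]
Then
\[
I\phi(x')+(1-I)F_s(x')-F_s(x)=X-\frac{3q_{t'}}{D}+(I-q_{t'})h .
\]
The left side telescopes over a cycle. Suppose that the STA waits $V$ slots for an arrival before the first draw of the cycle. By \eqref{eq:Fbounds}, $F_s(1-V/D)\ge v_s-V/D$. A completed cycle therefore has reward at most
\[
1-v_s+\frac VD-\sum\Bigl[X-\frac{3q_{t'}}D+(I-q_{t'})h\Bigr],
\]
where the sum is over its draws. For an unfinished cycle, the corresponding sum is bounded by an absolute constant, again by telescoping. Every cycle other than the $N$ initial ones starts at a success. Hence, for every profile,
\begin{equation}\label{eq:path}
Z\le\sum_{t'\le T}\bigl[I(1-v_{t'})-(I-q_{t'})h\bigr]-\sum X+\frac3D\sum_{t'\le T}q_{t'}+\frac1D\sum V+O_T(1).
\end{equation}
Sums marked $t'\le T$ run over attempts, $\sum X$ runs over all draws before time $T$, and $\sum V$ runs over cycles. The last term is bounded deterministically and uniformly in the profile.

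We evaluate \eqref{eq:path} at $\hat m$. For a good block, $n_b\hat q_t$ is the expected number of singly occupied cells when $n_b$ attempts are placed at random, so it is at most $BL$. Thus $\sum_{t'\le T}\hat q_{t'}\le LT$. There are at most $LT$ successes, and each is followed by a wait of conditional mean at most $1/\lambda$. The third and fourth terms of \eqref{eq:path} therefore have total expectation at most $4LT/(\lambda D)$.

\emph{Step 3: The outcomes.} For a fixed profile, let
\[
Y_b(m)=\one\{n_b=m_b\ge1\}\sum\bigl[J(1-v_{t'})-(J-q_{t'})h\bigr].
\]
The sum is over the regular attempts in $b$, and $J$ indicates that no other regular attempt shares the cell. At $m=\hat m$, the first sum in \eqref{eq:path} is at most $\sum_bY_b(\hat m)+S_{\rm bad}$. Indeed, $I=J$ in good blocks, while $\hat q_{t'}=0$ and $h\ge0$ in bad blocks.

Condition on $\mathcal G_b$, and suppose that $n_b=m_b\ge1$. The value of $h$ for a regular attempt is determined by its own cell. Given that cell, $J$ has mean $q_{t'}$. Also $m_b\le BL\ln(1/q_t)+1$ for $t\in b$. Consequently,
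\[
\E[Y_b(m)\mid\mathcal G_b]\le L\sum_{t\in b}\theta(q_t)(1-v_t)+1 .
\]
This bound also holds when the indicator in $Y_b(m)$ vanishes.

Each summand of $Y_b(m)$ lies in $[-1,1]$, and moving one attempt changes at most three summands. The bounded-differences inequality with $c=6$ thus gives a factor of at most $e^{5\eta^2CBL}$ per block. Multiplying these conditional bounds and using Theorem~\ref{T2}, we find that
\[
\Xi_m=\eta\Bigl[\sum_bY_b(m)-L(MT+D)+\frac L{10}\sum_{t\le T}(q_t-q_*)^2-\frac TB\Bigr]-5\eta^2CLT
\]
satisfies $\E[e^{\Xi_m}]\le1$. By \eqref{eq:max},
\begin{equation}\label{eq:Y}
\E\sum_bY_b(\hat m)\le LT\Bigl(M-\frac{Q_T}{10}+\frac1{BL}+5\eta C\Bigr)+\frac{\ln|\mathcal P|}\eta+LD .
\end{equation}

\emph{Step 4: The counters.} Order the draws by time and then by STA. Use the filtration that adds to the history the value of each counter, and its RU, as soon as it is drawn. For a fixed profile, each $X$ has nonnegative conditional mean by \eqref{eq:bellmand}. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, it follows that
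\[
\E\exp\Bigl(-\eta\sum X-\eta^2\sum X^2\Bigr)\le1 .
\]

At $m=\hat m$, the sum $\sum X^2$ is bounded pathwise, however many attempts the rule makes. At most $CLT+N$ draws land in good blocks or after time $T$, and each contributes at most 4. A draw that lands in a bad block has $X=F_s(x')-F_s(x)\in[-1,1]$. Within one cycle, such draws contribute at most the total variation of $F_s$, which is less than 2. There are at most $LT+N$ cycles. Hence $\sum X^2\le6CLT+6N$, and \eqref{eq:max} gives, at $m=\hat m$,
\begin{equation}\label{eq:X}
\E\Bigl[-\sum X\Bigr]\le6\eta CLT+\frac{\ln|\mathcal P|}{\eta}+O_T(1).
\end{equation}
Combining \eqref{eq:path}--\eqref{eq:X} with $\ln|\mathcal P|=(T/B)\ln(1+CBL)$ yields
\begin{equation}\label{eq:Z}
\frac{\E[Z]}{LT}\le M-\frac{Q_T}{10}+\frac{12C+2\ln(1+CBL)}{\sqrt{BL}}+\frac4{\lambda D}+\frac{\E[S_{\rm bad}]}{LT}+\frac{O_T(1)}T .
\end{equation}

\emph{Step 5: Part (a).} Take $B=1$ and $C=\lceil\ln L\rceil$. A slot with $j>CL$ attempts has $j(1-1/L)^{j-1}\le LCe^{1-C}$ successes on average. So $\E[S_{\rm bad}]\le LTCe^{1-C}$. Substitute \eqref{eq:Z} into \eqref{eq:AoIZ}, and use $1/M\le D/n\le1/M+1/n$. For an absolute constant $C_0$,
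\[
\frac{\Delta^{(T)}}{n}\ge c_*+\frac{Q_T}{20M^2}-C_0\Bigl(\frac{\ln L}{\sqrt L}+\frac1{\lambda n}\Bigr)-\frac{O_T(1)}T .
\]
This proves (a). It also shows that $\limsup_TQ_T\to0$ under the hypotheses of Corollary~\ref{C1}(c). For large $L$, the value $\hat q_t$ is bounded away from $q_*$ whenever the number of attempts in slot $t$ differs from $GL$ by more than $\gamma L$. Markov's inequality then gives Corollary~\ref{C1}(c).

\emph{Step 6: Part (b).} Fix integers $\ell\ge1$ and $B\ge16$. Put $C=\ell^2$ and $R=\ell(2+4BL\ell^2)$, and assume $W_{\min}>RBL$. Then every draw has $\alpha\ge RB$. We claim that
\begin{equation}\label{eq:bad}
\E[S_{\rm bad}]\le5LT/\ell+O_T(1).
\end{equation}

Work in the filtration of Step 4. Let $S$ count the draws that have some property, and let its \emph{compensator} $\Lambda$ be the sum of the conditional probabilities of that property. For $y>0$,
\begin{equation}\label{eq:comp}
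\E[S\one\{\Lambda\le y\}]\le y,\qquad \Pr\{S\le1,\ \Lambda>y\}\le2e^{-y/2}.
\end{equation}
The first bound follows by stopping before the compensator exceeds $y$. The second holds because the partial sums make $2^{-S}e^{\Lambda/2}$ a supermartingale.

Let $\Lambda_u$ be the compensator of the number of attempts in one cell of slot $u$. It is the same for all cells of that slot. Call a block \emph{light} if $\Lambda_u\le\ell$ for some slot $u$ in it. By \eqref{eq:comp}, the other blocks contain at most $2e^{-\ell/2}LT\le2LT/\ell$ successes on average. In a light block, the compensator of $n_b$ is at most $\ell BL$, because a draw that can produce a regular attempt gives equal probability to all cells of the block. So the probability that a given block is light and has $n_b>CBL$ is at most $1/\ell$.

It remains to treat light blocks that contain an irregular attempt. Let $\Lambda'_b$ be the compensator of the number of irregular attempts in $b$. A draw at time $t$ contributes to $\Lambda'_b$ only if $b$ contains $t+1$ or $t+\alpha+1$, and it contributes at most $2BL/W$.

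Group the blocks into runs of $R$ consecutive blocks. In a run that has light blocks, choose slots $u_-$ and $u_+$ in the first and last of them with $\Lambda_{u_\pm}\le\ell$. Let $b$ lie strictly between these two blocks. If $t+1\in b$, then $u_+\in[t+2,t+\alpha]$. If $t+\alpha+1\in b$, then $u_-\in[t+2,t+\alpha]$. In these cases the draw contributes $1/W$ to $\Lambda_{u_+}$ or to $\Lambda_{u_-}$, respectively. Summing over all such $b$,
\[
\sum_b\Lambda'_b\le2BL(\Lambda_{u_-}+\Lambda_{u_+})\le4BL\ell .
\]
Thus at most $2+4BL\ell^2=R/\ell$ light blocks per run have $\Lambda'_b>1/\ell$. By \eqref{eq:comp}, the probability that a given block has $\Lambda_b'\le1/\ell$ and contains an irregular attempt is at most $1/\ell$. A block holds at most $BL$ successes, so these bounds add up to \eqref{eq:bad}.

Finally, substitute \eqref{eq:bad} and \eqref{eq:Z} into \eqref{eq:AoIZ}. Let $T\to\infty$, then $\lambda N\to\infty$ and $W_{\min}\to\infty$, then $B\to\infty$, and then $\ell\to\infty$. This proves (b).

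\section{Proof of Theorem \ref{T4}}\label{app4}

\emph{Step 1: The constants.} Take $d=1$ and $\varepsilon=0$ in the reference process, and let $Y=1-K$. At the first attempt, the time $x$ left until the target is uniform on $[-\kappa,1]$. If $x\le0$ or the attempt succeeds, then $Y=x$. Otherwise $Y=xY'$, where $Y'$ is an independent copy of $Y$. Hence
\[
(j+1)(1+\kappa)\,\E[Y^j]=(-1)^j\kappa^{j+1}+q_*+(1-q_*)\E[Y^j],\qquad j=1,2 .
\]
With $q_*=2\kappa^2/(1-\kappa)$, these equations give $\E[Y]=\E[Y^2]=\kappa^2$. So $\E[K]=\E[K^2]=1-\kappa^2$.

For fixed uniform variables and outcomes, $K$ is continuous in $\varepsilon$, and it is at most $1+\kappa$ times a geometric variable. Its moments therefore converge as $\varepsilon\to0$. After rescaling to $\E[K]=1/(Gq_*)$, we get $d\to1/M=2c_*$ and $c_\varepsilon\to c_*$. All windows of Algorithm~\ref{alg} are at least $\min\{L\sqrt n,\varepsilon dN\}$, which is at least $\sqrt N$ for large $N$.

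From now on, $\varepsilon$ and $H$ are fixed and $\lambda n\to\infty$. In Steps 2--4 we consider one epoch and condition on an arbitrary past before it. This past may vary with $N$, so the conclusions hold uniformly over pasts. We use the scaled time $\tau=(t-t_0)/n$.

\emph{Step 2: The start of the main phase.} Call an STA \emph{prepared} if a counter drawn in the preparation phase is still pending at time $t_0$. Counters from the previous epoch expire within $w_0n+1$ slots of its end. Fix $0<\gamma<w_0/2$. An unprepared STA has either an attempt or no arrival in the last $\lceil\gamma n\rceil$ slots of the preparation phase. To bound the probability of an attempt there, consider the first draw that lands in or after those slots. By \eqref{eq:U}, it lands in them with conditional probability at most $(\gamma n+2)/r$. The STA is therefore unprepared with probability at most
\[
\E\min\Bigl\{1,\frac{\gamma+2/n}{\Gamma}\Bigr\}+(1-\lambda)^{\gamma n}.
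\]
Since $\gamma$ is arbitrary and $\Gamma>0$ almost surely, this probability tends to zero.

Given the history at $t_0$, the first attempts of the prepared STAs are independent, and each is uniform on $\{t_0+1,\ldots,t_0+r\}$. The pairs $(\Gamma,a^\circ)$ are independent across STAs. By the law of large numbers, the empirical law of the scaled time and virtual age of the first attempts converges in probability to a limit $\nu_0$. This limit is the law of the time and age of the first attempt after time 0 in the stationary reference process. Its time marginal has density at most $G$.

\emph{Step 3: The load.} We show that the fraction of empty cells in every fixed subinterval of $[0,H]$ tends to $q_*$ in probability. The argument is unaffected if one STA is switched off at some point.

Let $\nu_N$ put mass $1/N$ at the scaled time and virtual age (before any reset) of each attempt in the main phase. Let $\sigma_N\le\nu_N$ be the part due to successes. A draw in the main phase has $W\ge\varepsilon dN$. It therefore lands in a given interval of length $\gamma$ with probability at most $\gamma/(\varepsilon d)+o(1)$. It follows that the expected number of attempts per STA is bounded, and that a time interval of length $\gamma$ has expected $\nu_N$-mass $O(\gamma)+o(1)$. Virtual ages are at most $a^\circ+H$. Thus $(\nu_N,\sigma_N)$ is tight. Let $(\nu,\sigma)$ be any subsequential limit in distribution.

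Define kernels by
\[
P_1f(\tau,a)=\frac1{w(a)}\int_0^{w(a)}f(\tau+u,a+u)\,du,\qquad P_0f(\tau,a)=P_1f(\tau,0).
\]
Let $f$ be bounded, Lipschitz, and zero for $\tau\ge H$. After a failure at $(\tau,a)$, the conditional mean of $f$ at the next attempt of that STA is $P_1f(\tau,a)+o(1)$. After a success it is $P_0f(\tau,a)+o(1)$, because the scaled wait for an arrival has mean at most $1/(\lambda n)$. The sum of the deviations from these means, divided by $N$, is a martingale with variance $O(1/N)$. With Step 2 and a countable determining family of such $f$, we obtain almost surely
\begin{equation}\label{eq:mf1}
\nu=\nu_0+\sigma P_0+(\nu-\sigma)P_1\quad\text{on }[0,H]\times[0,\infty).
\end{equation}
In particular, the time marginal of $\nu$ has a bounded density $g$.

Next, divide $[0,H]$ into intervals of length $\gamma$. Each contains $(\gamma+o(1))N$ cells. In this step, call an attempt regular if its counter was pending at the start of its interval and, at that moment, all slots of the interval were equally likely. A draw in the main phase gives an irregular attempt with probability at most $2\gamma/(\varepsilon d)+o(1)$. A counter from the preparation phase does so with probability at most $\E\min\{1,\gamma/\Gamma\}+o(1)$. The expected number of irregular attempts, divided by $N$, thus vanishes as $N\to\infty$ and then $\gamma\to0$.

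Condition on the history at the start of an interval and on the list of its regular attempts, and write their number as $y\gamma N$. They occupy independent uniform cells, and their virtual ages are known to within $\gamma+o(1)$. By bounded differences, they leave a fraction $e^{-y}+o(1)$ of the cells empty, in probability. Likewise, in any subset of them fixed by the conditioning, the number that share a cell with no other regular attempt is $e^{-y}$ times the size of the subset, up to $o(N)$. Each irregular attempt changes the number of empty cells by at most one, and creates or destroys at most one success.

Let $N\to\infty$ and then $\gamma\to0$. The averages of $g$ over the intervals converge to $g$ in $L^1$, so
\begin{equation}\label{eq:mf2}
\sigma(d\tau,da)=e^{-g(\tau)}\nu(d\tau,da),
\end{equation}
and the empty cells have limiting density $e^{-g(\tau)}$.

The mean attempt measure $\nu^*$ of the stationary reference process has time density $G$. Since $e^{-G}=q_*$, the pair $(\nu^*,q_*\nu^*)$ solves \eqref{eq:mf1} and \eqref{eq:mf2}. Let $\Psi(\tau)$ be the total variation of $\nu-\nu^*$ on times up to $\tau$. Then $\int_0^\tau|g-G|\le\Psi(\tau)$. By \eqref{eq:mf2}, the total variation of $\sigma-q_*\nu^*$ on those times is at most $(1+G)\Psi(\tau)$. Both kernels move forward in time and have time density at most $1/(\varepsilon d)$. Hence \eqref{eq:mf1} gives
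\[
\Psi(\tau)\le\frac{3+2G}{\varepsilon d}\int_0^\tau\Psi(u)\,du .
\]
Gronwall's inequality yields $\Psi=0$. So $g=G$ for every subsequential limit, which proves the claim.

\emph{Step 4: One STA.} Fix an STA. Condition on the history at the draw that leads to its $j$th attempt of the main phase. For $j=1$, condition instead at time $t_0$, when the STA is prepared with probability $1-o(1)$. Compare the network with a copy in which this STA is switched off from that moment on. The other STAs make the same transmissions in both networks up to and including the slot of the attempt. The attempt therefore succeeds exactly when its cell is empty in the copy.

This cell is conditionally independent of the copy. Up to $o(1)$ in total variation, it is uniform over the cells of an interval of length at least $\varepsilon d$, or at least $\Gamma$ if $j=1$. Step 3 applies to the copy. The count of empty cells up to time $\tau$ is monotone in $\tau$, so this count divided by $N$ converges to $q_*\tau$ uniformly on $[0,H]$, in probability. Consequently, within $[0,H]$, the attempt has the limiting time law of the reference process, and in the limit it succeeds with probability $q_*$ independently of its time and of the history.

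By induction on $j$, and because the number of attempts is tight, the times and outcomes of the attempts of this STA on $[0,H]$ converge in distribution to those of the stationary reference process.

\emph{Step 5: The AAoI.} In the stationary reference process, the time since the last success and the time to the next success both have mean $c_\varepsilon$. Let $\tau_1$ be the scaled time of the first success of our STA in the main phase, capped at $H$. Given any past, Step 4 shows that $\E[\tau_1]\le c_\varepsilon+o(1)$. It also shows that the phase contains no success of this STA with probability at most $c_\varepsilon/H+o(1)\le1/2$.

Let $y_k$ be the scaled time since the last success at the start of epoch $k$. For large $N$,
\[
\E[y_{k+1}\mid\text{past}]\le c_\varepsilon+o(1)+(y_k+2w_0+H)\Bigl(\frac{c_\varepsilon}H+o(1)\Bigr)\le\frac{y_k}2+4c_\varepsilon .
\]
Since $y_1=0$, we get $\E[y_k]\le8c_\varepsilon$ for all $k$.

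For $\tau\in[0,H]$, let $\rho(\tau)$ be the scaled time since the last success or since $t_0$, whichever is later. Up to rounding, the integral over epoch $k$ of the scaled time since the last success is at most
\[
(y_k+2w_0)(2w_0+\tau_1)+\int_0^H\rho(\tau)\,d\tau .
\]
The last integral is a bounded functional of the attempts and is almost surely continuous at the reference process. In that process, $\rho(\tau)$ is at most the stationary age. The expectation of the displayed quantity is therefore at most
\begin{equation}\label{eq:area}
(8c_\varepsilon+2w_0)(c_\varepsilon+2w_0)+c_\varepsilon H+o(1),
\end{equation}
uniformly in $k$.

The AoI equals the time since the last success plus the value of $\delta_i$ at that success. It remains to show that the second term is $o(n)$ on average. Let $\delta^{(k)}$ be the maximum of $\delta_i$ over epoch $k$. The event $\delta^{(k)}\ge j$ requires either $\delta_i\ge j$ in the first slot of the epoch or $\delta_i=j$ in a later slot. Its probability is at most $(2+O(\lambda n))(1-\lambda)^j$. Hence, uniformly in $k$,
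\[
\bigl(\E[(\delta^{(k)})^2]\bigr)^{1/2}=O\bigl(\lambda^{-1}\ln(2+\lambda n)\bigr)=o(n).
\]
At any time, the last success lies $j$ epochs back with probability at most $2^{1-j}$. Applying the Cauchy--Schwarz inequality for each $j$ and summing shows that the expected value of $\delta_i$ at the last success is $o(n)$, uniformly in time.

Each epoch has scaled length at least $H$. Dividing \eqref{eq:area} by $H$ and averaging over epochs and STAs completes the proof.

\end{document}
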